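# Monte Carlo Is an Optimal Quadrature for Deep Neural Network Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the generalization bounds for Sobolev training can be improved by choosing the training points. Consider ReLU networks on $(0,1)^d$ with width $N$, depth $L$ and bounded $W^{1,\infty}$ norm, and put $V=N^2L^2\log_2N$. For $V\le M\le N^{(1-o(1))dL}$, we prove that every quadrature rule with $M$ nodes and arbitrary real weights misjudges the $H^1$ loss of some network by at least $c\sqrt{V/M}$. Independent uniform sampling attains this order whenever the depth is polynomial in the width. The range is sharp, because stratified sampling does better beyond $N^{(1+o(1))dL}$. Two further results follow from the method: 1) on the same networks, the optimal error for the $L^2$ loss is smaller by the factor $M^{-1/d}$; 2) no choice of points improves the known worst-case convergence exponent of Sobolev training, even with exact labels.

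## 1 Introduction

Sobolev training fits a deep neural network (DNN) to the values and derivatives of a target [3]. Losses of the same kind underlie the deep Ritz method and physics-informed networks [4, 5]. Such a loss is an integral, which in practice is replaced by a sum over $M$ points. Yang, Yang and Xiang [1] showed that derivatives of ReLU networks of width $N$ and depth $L$ have pseudo-dimension at most $N^2L^2$, up to logarithms. For independent uniform points they deduced a generalization bound of order $NL/\sqrt M$, again up to logarithms. They concluded that derivatives in the loss cost few additional samples.

In these applications the labels are often exact and the user chooses the points. This raises two questions: 1) Can better points and weights improve the bound? 2) Under the best choice, do derivatives still cost few additional samples? Pseudo-dimension cannot decide either question. The squared $H^1$ norm on a standard finite element space of dimension $V$ is integrated exactly with $O(V)$ nodes. Moreover, every set system of finite VC-dimension has rules that eventually beat random sampling [6].

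**Definition 1 (quadrature rule).** Let $\Omega=(0,1)^d$. A rule of size $M$ is a functional $Qg=\sum_{j=1}^Mw_jg(x_j)$ with nodes $x_j\in\Omega$ and weights $w_j\in\mathbb R$. The Monte Carlo rule $Q_{\rm MC}$ has independent uniform nodes and weights $1/M$. The stratified rule $Q_{\rm st}$ divides $\Omega$ into $\lfloor M^{1/d}\rfloor^d$ equal cubes and averages over one independent uniform node from each.

**Definition 2 (generalization gap).** Fix $B\ge1$. Let $\Phi$ consist of the ReLU networks with width at most $N$, depth at most $L$ and $\|\phi\|_{W^{1,\infty}(\Omega)}\le B$. For a target $f\in C^1(\Omega)$ with $\|f\|_{W^{1,\infty}}\le1$, set
$$g_{0,\phi}=(f-\phi)^2,\qquad g_{1,\phi}=(f-\phi)^2+|\nabla(f-\phi)|^2,\qquad G_j(Q)=\sup_{\phi\in\Phi}\Big|\int_\Omega g_{j,\phi}-Qg_{j,\phi}\Big|.$$

The proof of [1, Theorem 5] proceeds through the uniform deviation $G_1(Q_{\rm MC})$. Our results are stated in terms of
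$$V=N^2L^2\log_2N,\qquad \bar V=N^2L^2\min\{N,\log_2(NL)\},$$
$$T_-=\lfloor N/C_0\rfloor^{L-6},\qquad T_+=(N+1)^L.$$
We assume throughout that $N,L\ge N_0$. The constants $C_0$ and $N_0$ depend only on $d$. We have $\bar V\asymp V$ if $L$ is polynomial in $N$ or if $N$ is bounded, and always $V\le\bar V\le V\log_2(2L)$. Both $T_-$ and $T_+$ equal $N^{(1+o(1))L}$ as $N,L\to\infty$.

The first theorem answers the first question. The infimum runs over all rules of size $M$, which may depend on $f$, $N$ and $L$.

**Theorem 1.** *For every target $f$ and $1\le M\le T_-^d$,*
$$c\min\Big\{1,\sqrt{V/M}\Big\}\le\inf_QG_1(Q)\le\mathbb E\,G_1(Q_{\rm MC})\le C\min\Big\{1,\sqrt{\bar V/M}\Big\}.$$

The second theorem shows that the derivative in the loss is responsible.

**Theorem 2.** *For every target $f$ and $1\le M\le T_-^d$,*
$$cM^{-1/d}\min\Big\{1,\sqrt{V/M}\Big\}\le\inf_QG_0(Q)\le\mathbb E\,G_0(Q_{\rm st})\le CM^{-1/d}\min\Big\{1,\sqrt{\bar V/M}\Big\}.$$

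Suppose that $\bar V\asymp V$. Within this range of $M$, a gap $\varepsilon$ requires $\Theta(V/\varepsilon^2)$ points for the $H^1$ loss. For the $L^2$ loss it requires only $\Theta(\min\{\varepsilon^{-d},(V/\varepsilon^2)^{d/(d+2)}\})$ points.

Low-discrepancy and stratified points have been proposed for training in [7, 8, 9], and particular Gaussian rules are known to cause overfitting [10]. The closest lower bounds are of three kinds. Grohs and Voigtlaender [11] bound quadrature rates on neural network approximation spaces. Feischl, Gräßle and Zehetgruber [12] prove hardness of integrating networks under complexity assumptions. Discrepancy theory gives the lower bound $M^{-1/2-1/(2d)}$ for half-spaces [13, 14]. To our knowledge, no earlier bound for a given architecture reaches $\sqrt{V/M}$ for all rules.

Our proof places bumps in grid cells, following Bakhvalov [15]. A network cannot list the cells that contain no node, because this takes about $M$ bits and it stores only about $V$. It can, however, *correlate* with that list by combining a hash function with a table of $V$ signs. This idea comes from De, Trevisan and Tulsiani's attack on pseudorandom generators [16], and is related to a theorem of Andreev, Clementi and Rolim [17]. We implement it by a quadratic hash that processes one digit of each coordinate per layer. This implementation gives the sharp range of $M$.

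The contributions of the paper are as follows.

- We find the optimal quadrature error of the $H^1$ and $L^2$ losses on deep ReLU networks (Theorems 1 and 2).
- We locate the sample size at which Monte Carlo stops being optimal (Theorem 3), and extend the lower bound to higher derivatives and to tanh networks (Corollary 1).
- We show that no rule improves the worst-case exponent $2(n-1)/(2(n-1)+d)$ for trained networks and targets in $W^{n,\infty}$ (Theorem 4).

## 2 Preliminaries

### 2.1 Neural networks

**1.** We write $\sigma(t)=\max\{0,t\}$, $[K]=\{0,\dots,K-1\}$ and $\{t\}=t-\lfloor t\rfloor$. Depth counts hidden layers, and $\|\phi\|_{W^{n,\infty}}=\max_{|\alpha|\le n}\|D^\alpha\phi\|_\infty$. Positive constants $c,C$ depend only on $d$, $B$ and the smoothness orders.

**2.** At a node, $D_i\phi$ means the right-hand partial derivative, which always exists for a ReLU network.

**3.** A *mixed network* may also contain threshold neurons $1[w\ge0]$. Suppose that every threshold neuron is constant on each of finitely many compact sets. Its argument $w$ is then continuous on these sets and avoids some interval $(-\eta,0)$. Replacing the neuron by $\sigma(1+w/\eta)-\sigma(w/\eta)$ gives a ReLU network of at most twice the width, with the same values on these sets.

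**4.** We fix
$$b=\lfloor N/C_0\rfloor,\qquad \ell=\lfloor L/C_0\rfloor,\qquad J=L-5,\qquad H=b^2\ell^2\lfloor\log_2b\rfloor.$$
The constant $C_0$ is large enough that the widths $Cb$ and depths $C\ell$ below are at most $N$ and $J$. Then $N_0$ is chosen so that $b\ge4$ and $cV\le H<b^J$.

**5.** On $[-1,1]$, the function $\operatorname{dist}(bu,\mathbb Z)$ is a combination of $4b$ ReLUs with kinks at multiples of $1/(2b)$. Iterating it from $u/b^J$ computes $\operatorname{dist}(u,\mathbb Z)$ for $|u|\le b^J$ in $J$ layers.

**6.** The base-$b$ digits of $y_0\in[0,1)$ are computed at one digit per layer by
$$\delta_t=\sum_{j=1}^{b-1}1[by_{t-1}\ge j],\qquad y_t=by_{t-1}-\delta_t.\tag{1}$$
Every function of $\delta_t$ is an affine function of these thresholds.

The next lemma is the usual bit-extraction table [18, 19]. Section 7.1 contains a proof.

**Lemma 1.** *Let $R^d\le H$, and assign a bit to each of the $R^d$ half-open grid cubes of side $1/R$ in $[0,1)^d$. Some mixed network of width $Cb$ and depth $C\ell$ returns the bit of the cube containing $x$. Its threshold neurons are constant on each cube.*

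### 2.2 Pseudo-dimension and Rademacher averages

We regard vectors in $\mathbb R^m$ as functions on $m$ points.

**Lemma 2.** *Fix $x_j,x_j'\in\Omega$ and $\lambda,\lambda'\in\mathbb R$. The sets*
$$\{(\lambda\phi(x_j)+\lambda'\phi(x'_j))_{j\le m}:\phi\in\Phi\},\qquad\{(D_i\phi(x_j))_{j\le m}:\phi\in\Phi\},$$
*and their translates, have pseudo-dimension at most $C\bar V$.*

*Proof.* ReLU networks with $W$ parameters, $U$ neurons and $L$ layers have pseudo-dimension $O(\min\{WL\log W,WU\})$ [18]. For each $\phi$ and all small $t>0$, we have $D_i\phi(x_j)=(\phi(x_j+te_i)-\phi(x_j))/t$ for every $j$. Both sets therefore consist of values of networks with $2d$ inputs, width $2N$ and depth $L$. Translation preserves pseudo-dimension. ∎

Let $\operatorname{Rad}(A)=\mathbb E\sup_{v\in A}|\sum_j\varepsilon_jv_j|$, where the $\varepsilon_j$ are independent uniform signs. The following facts are standard [20, 21].

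**Lemma 3.** *Let $A\subset[-C,C]^m$.*

*(a) If $A$ has pseudo-dimension at most $P\ge1$, then $\operatorname{Rad}(A)\le C\sqrt{Pm}$. For $\delta\le1$, it has a $\delta$-net in the maximum norm with at most $(2m/\delta)^{CP}$ elements.*

*(b) $\operatorname{Rad}(\{(v_j^2)_j:v\in A\})\le C\operatorname{Rad}(A)$.*

*(c) If $A$ is finite, then $\operatorname{Rad}(A)\le\sqrt{2\log(2|A|)}\max_{v\in A}\|v\|_2$.*

*(d) If $X_j$ are independent and $X'_j$ are independent copies, then for a bounded class of functions $g$,*
$$\mathbb E\sup_g\Big|\sum_j\big(g(X_j)-\mathbb Eg(X_j)\big)\Big|\le\mathbb E\operatorname{Rad}\big(\{(g(X_j)-g(X_j'))_j\}_g\big).$$

## 3 The Range in Which Monte Carlo Is Optimal

### 3.1 Exponentially many nodes (Theorem 3)

The restriction on $M$ in Theorem 1 marks a real change of behavior.

**Theorem 3.** *If $\|f\|_{W^{2,\infty}}\le1$ and $M\ge T_-^d$, then*
$$c\sqrt{T_-}\,M^{-\frac12-\frac1{2d}}\le\inf_QG_1(Q)\le\mathbb E\,G_1(Q_{\rm st})\le C\sqrt{\bar VT_+}\,M^{-\frac12-\frac1{2d}}\log M.$$

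Fix $\delta>0$ and let $N,L$ be large. Theorem 1 applies to every $M\le N^{(1-\delta)dL}$. For $M\ge N^{(1+\delta)dL}$, Theorem 3 gives a gap below $M^{-1/2-\delta'}$ for some $\delta'>0$. Thus structured sampling begins to help when the node spacing reaches roughly $N^{-L}$, the finest scale at which a network can oscillate throughout the cube. The proof is in Section 7.2.

### 3.2 Higher derivatives and smooth activations (Corollary 1)

The lower bound does not rely on discontinuous gradients. As in [1], a $\sigma_2$-network may use both $\sigma$ and $\sigma^2$.

**Corollary 1.** *Let $m\ge0$ and $f\in C^m(\bar\Omega)$, and use the loss density $\sum_{|\alpha|\le m}|D^\alpha(f-\phi)|^2$. Consider either $\sigma_2$-networks or tanh networks of width $N$ and depth $L$ that belong to $C^m$ and satisfy $\|\phi\|_{W^{m,\infty}}\le1$. If $N,L\ge N_0(d,m)$, every rule of size $M\le N^{cL}$ has gap at least $c\min\{1,\sqrt{V/M}\}$ on this class.*

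The case $m=0$ is included. The gain in Theorem 2 arises because the class controls one more derivative than the loss uses. The proof is in Section 7.3.

## 4 Lower Bounds for Trained Networks under Arbitrary Sampling (Theorem 4)

A minimizer of the empirical loss can generalize faster than the uniform gap suggests. Yang and He [2] sharpened the analysis of [1] in this way. With Monte Carlo points and targets in $W^{n,\infty}$, they obtained the squared $H^1$ error $M^{-2(n-1)/(2(n-1)+d)}$, up to logarithms.

This is the familiar exponent for noisy regression. The labels here are exact, however, so the lower bounds for noisy regression do not apply. Indeed, piecewise polynomial interpolation on a grid achieves $M^{-2(n-1)/d}$. We show that no rule gives empirical risk minimization over $\Phi$ such a guarantee.

**Theorem 4.** *Let $n\ge2$ and $M\ge2$, and let $Q$ be any rule of size $M$ with nonnegative weights.*

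*(i) For $f=0$, some global minimizer $\phi\in\Phi$ of $Qg_{1,\phi}$ satisfies $\|f-\phi\|_{H^1}^2\ge c\min\{1,V/M\}$.*

*(ii) For some $f$ with $\|f\|_{W^{n,\infty}}\le1$, every $\phi\in\Phi$ satisfies $\|f-\phi\|_{H^1}^2\ge c\bar V^{-2(n-1)/d}$.*

*For every choice of $N,L\ge N_0$, the larger of these two bounds is at least*
$$c\,(M\log M)^{-\frac{2(n-1)}{2(n-1)+d}}.$$

Hence the exponent in [2] is optimal among guarantees that cover all targets and all minimizers. Part (ii) is a version for derivatives of the pseudo-dimension argument of Maiorov and Ratsaby [22]. The proof is in Section 7.4.

## 5 Proofs of Theorems 1 and 2

### 5.1 Networks that correlate with an arbitrary array

Let $R$ divide $K$. For $k\in[K]^d$, the *core* of the cell $(k+[0,1]^d)/K$ is
$$\Gamma_k=\big(k+[\tfrac14,\tfrac34]^d\big)/K.$$
A *block* $I$ is the set of indices of the cells in one grid cube of side $1/R$.

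**Proposition 1.** *Suppose that $K\le b^J$ and $R^d\le H$. For every real array $(a_k)_{k\in[K]^d}$ there is a set $S\subset[K]^d$ with*
$$\Big|\sum_{k\in S}a_k\Big|\ge\frac{2^{-d/2}}{\pi}\sum_I\Big(\sum_{k\in I}a_k^2\Big)^{1/2}\tag{2}$$
*and with the following property. Some ReLU network of width $N$ and depth $L-1$ has outputs $z_i(x)=\operatorname{dist}(Kx_i,\mathbb Z)$, $1\le i\le d$, and $s(x)\ge0$ on $[0,1]^d$. On $\Gamma_k$, the output $s$ equals $0$ if $k\in S$ and $2$ otherwise.*

*Proof.* **(i) A quadratic hash.** Let $\delta_1,\dots,\delta_J$ be the base-$b$ digits of $j\in[K]$, most significant first. The reversed number $\kappa(j)=\sum_t\delta_tb^{t-1}$ determines $j$. Take $\alpha_i,\beta_i,\gamma$ independent and uniform on $[0,1)$, and put
$$\theta(k)=\sum_{i=1}^d\big(\alpha_i\kappa(k_i)^2+\beta_i\kappa(k_i)\big),\qquad Z_I=\sum_{k\in I}a_ke^{2\pi\mathrm i\theta(k)},\qquad A_I=\Big(\sum_{k\in I}a_k^2\Big)^{1/2}.$$
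Orthogonality gives $\mathbb E|Z_I|^2=A_I^2$.

Two integers are determined up to order by their sum and the sum of their squares. Each frequency of $Z_I^2$ therefore arises from at most $2^d$ ordered pairs $(k,k')$. Parseval's identity and Cauchy–Schwarz give $\mathbb E|Z_I|^4\le2^dA_I^4$. By Hölder's inequality, $\mathbb E|Z_I|\ge2^{-d/2}A_I$.

**(ii) One sign per block.** Let $\omega_k=1$ if $\{\theta(k)+\gamma\}<1/2$, and $\omega_k=-1$ otherwise. As a function of $\gamma$, the sum $\sum_{k\in I}a_k\omega_k$ has first Fourier coefficient of modulus $(2/\pi)|Z_I|$. Hence
$$\mathbb E\sum_I\Big|\sum_{k\in I}a_k\omega_k\Big|\ge\frac2\pi\,2^{-d/2}\sum_IA_I.$$
Fix $\alpha,\beta,\gamma$ for which the sum is at least this large. Choose signs $\varepsilon_I$ that make the inner sums nonnegative, and let $S=\bigcup_I\{k\in I:\omega_k=\varepsilon_I\}$. The sum then equals $\sum_{k\in S}a_k-\sum_{k\notin S}a_k$. So (2) holds for $S$ or for its complement. In the second case we reverse all the signs $\varepsilon_I$.

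**(iii) One digit per layer.** We first build a mixed network. Call a quantity *available at layer $t$* if it is an affine function of the neurons in that layer.

Fix a coordinate and omit its index. Recursion (1), started at $y_0=Kx/b^J$, produces the digits of $\lfloor Kx\rfloor$. Every function of $\delta_t$ is available at layer $t$. Define
$$\kappa_t=\sum_{j\le t}\delta_jb^{j-1},\qquad u_t=\{2\alpha\kappa_tb^t\},\qquad v_t=\{\alpha\kappa_t^2+\beta\kappa_t\},$$
so that $u_0=v_0=0$. Expanding $\kappa_t=\kappa_{t-1}+\delta_tb^{t-1}$ gives
$$u_t=\big\{bu_{t-1}+\{2\alpha\delta_tb^{2t-1}\}\big\},\qquad v_t=\{v_{t-1}+p_t\},$$
$$p_t=\delta_tu_{t-1}+\{\alpha\delta_t^2b^{2t-2}+\beta\delta_tb^{t-1}\}.$$
The arguments of the outer fractional parts in $u_t$ and $v_t$ lie in $[0,b+1)$. For $w$ in this interval and $u\in[0,1)$,
$$\{w\}=\sigma(w)-\sum_{j=1}^b1[w\ge j],\qquad \delta_tu=\sum_{j=1}^{b-1}\sigma\big(u+1[\delta_t\ge j]-1\big).$$
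Each of these operations takes one layer and $O(b)$ neurons. By induction, $u_t$ and $p_t$ are available at layer $t+1$, and $v_t$ at layer $t+2$.

Run the $d$ coordinates in parallel. Their values $v_J$, added to $\gamma$, give a number in $[0,d+1)$ congruent to $\theta(k)+\gamma$ modulo 1. With $O(d)$ further thresholds, $\omega_k$ is available at layer $J+3$.

**(iv) Assembly.** In parallel, compute $\varepsilon_I$ by Lemma 1 and the $z_i$ by item 5 of Section 2.1, and carry them forward. In layer $J+4=L-1$, form
$$s=\sigma(\omega_k-\varepsilon_I)+\sigma(\varepsilon_I-\omega_k).$$
All thresholds are constant on each core, so item 3 converts the network into a ReLU network of width $Cb\le N$. The conversion preserves $s$ on the cores. Elsewhere $s$ remains nonnegative, since it is a sum of two ReLUs. ∎

### 5.2 Lower bounds

Fix a rule $Q$, and define $\nu(g)=\int_\Omega g-Qg$. Let $K$ be the smallest power of two with $K^d\ge2M$. Then $K\le4M^{1/d}\le4T_-\le b^J$. Let $R$ be the largest power of two with $R\le K$ and $R^d\le H$. Thus
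$$(R/K)^d\ge c\min\{1,V/M\}.\tag{3}$$

Call a core *empty* if it contains no node. At least half of the cores are empty. If block $I$ has $n_I$ empty cores, then $n_I\le(K/R)^d$, and so
$$\sum_I\sqrt{n_I}\ge(R/K)^{d/2}\sum_In_I\ge\tfrac12K^d(R/K)^{d/2}.\tag{4}$$

Consider the pyramids
$$\psi_k(x)=K^{-1}\sigma\Big(\tfrac14-\sum_i\big|Kx_i-k_i-\tfrac12\big|\Big).$$
The function $\psi_k$ is supported in $\Gamma_k$, and
$$\int|\nabla\psi_k|^2\ge cK^{-d},\qquad\int\psi_k\ge cK^{-d-1}.$$
For any set $S$ supplied by Proposition 1,
$$\psi_S:=\sum_{k\in S}\psi_k=K^{-1}\sigma\Big(\tfrac14-\sum_i\big(\tfrac12-z_i\big)-s\Big)\quad\text{on }\Omega.$$
On the cores this follows from the values of $s$. Outside the cores both sides vanish, because $s\ge0$. Thus $\psi_S$ is a network of width $N$ and depth $L$, with $0\le\psi_S\le1/4$ and $|D_i\psi_S|\le1$. In particular, $\pm\psi_S$ and $\frac12+\psi_S$ belong to $\Phi$.

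*Lower bound in Theorem 1.* Put $q(\phi)=\nu(\phi^2+|\nabla\phi|^2)$. The parallelogram identity gives
$$q(\phi)=\tfrac12\nu(g_{1,\phi})+\tfrac12\nu(g_{1,-\phi})-\nu(g_{1,0}),\qquad\text{so}\qquad|q(\phi)|\le2G_1(Q)\quad(\phi\in\Phi).\tag{5}$$
Apply Proposition 1 to $a_k=q(\psi_k)$. For an empty core, $a_k\ge cK^{-d}$. Since the cores are disjoint compact sets, $q(\psi_S)=\sum_{k\in S}a_k$. By (2) and (4),
$$2G_1(Q)\ge|q(\psi_S)|\ge cK^{-d}\sum_I\sqrt{n_I}\ge c(R/K)^{d/2}.$$
Now use (3). ∎

Identity (5) retains only the quadratic part of the loss. The same proof therefore applies to the Ritz energy of $-\Delta u+u=f$.

*Lower bound in Theorem 2.* Expanding the squares gives
$$\psi_S=g_{0,1/2+\psi_S}-g_{0,1/2}-g_{0,\psi_S}+g_{0,0},$$
so $|\nu(\psi_S)|\le4G_0(Q)$. Apply Proposition 1 to $a_k=\nu(\psi_k)$, which is at least $cK^{-d-1}$ for an empty core. This yields $G_0(Q)\ge cK^{-1}(R/K)^{d/2}$, and (3) completes the proof. ∎

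### 5.3 Upper bounds

Write $e=f-\phi$.

*Upper bound in Theorem 1.* The density $g_{1,\phi}$ is the sum of the squares of the bounded functions $e,D_1e,\dots,D_de$. Lemma 2 and Lemma 3(a), (b), (d) give $\mathbb E\,G_1(Q_{\rm MC})\le C\sqrt{\bar V/M}$. Boundedness also gives $G_1(Q_{\rm MC})\le C$. ∎

*Upper bound in Theorem 2.* Now let $K=\lfloor M^{1/d}\rfloor$ and $m=K^d\ge2^{-d}M$. Let $X_k,X_k'$ be independent uniform points in cell $k$, and put
$$u_k=K\big(e(X_k)-e(X'_k)\big),\qquad v_k=e(X_k)+e(X_k').$$
Both are bounded by $C$, because $e$ is bounded and Lipschitz. Moreover,
$$g_{0,\phi}(X_k)-g_{0,\phi}(X_k')=\frac{(u_k+v_k)^2-(u_k-v_k)^2}{4K}.$$
Lemma 2 applies to the vectors $u\pm v$. By Lemma 3(a), (b), the Rademacher average of the displayed differences is at most $CK^{-1}\sqrt{\bar Vm}$. It is also trivially at most $CK^{-1}m$. Apply Lemma 3(d) and divide by $m$. ∎

## 6 Conclusions and Discussions

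No choice of nodes and weights improves the order $NL/\sqrt M$ of the uniform bound behind [1, Theorem 5] until the sample size reaches $N^{(1+o(1))dL}$. The $L^2$ loss on the same networks gains a factor $M^{-1/d}$. When points can be chosen, uniform control of a loss with derivatives therefore requires polynomially more of them.

Some limits remain. The bounds in Theorems 1 and 2 differ by the factor $\sqrt{\bar V/V}$, which reflects the known logarithmic gap for the VC-dimension of very deep networks. Theorem 3 determines the exponent of $M$, but determines its coefficient only as $N^{(1/2+o(1))L}$, up to $\log M$. Theorem 4 concerns the worst minimizer, so a regularized algorithm may do better. Finally, the rule is fixed before the network is chosen, and rules that adapt to the current network are not covered.

## References

[1] Y. Yang, H. Yang, Y. Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. arXiv:2305.08466, 2023.

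[2] Y. Yang, J. He. Deeper or wider: a perspective from optimal generalization error with Sobolev loss. ICML, 2024.

[3] W. Czarnecki et al. Sobolev training for neural networks. NeurIPS, 2017.

[4] W. E, B. Yu. The deep Ritz method. Commun. Math. Stat. 6, 2018.

[5] M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. J. Comput. Phys. 378, 2019.

[6] J. Matoušek, E. Welzl, L. Wernisch. Discrepancy and approximations for bounded VC-dimension. Combinatorica 13, 1993.

[7] J. Chen, R. Du, P. Li, L. Lyu. Quasi-Monte Carlo sampling for solving partial differential equations by deep neural networks. Numer. Math. Theory Methods Appl. 14, 2021.

[8] S. Mishra, T. K. Rusch. Enhancing accuracy of deep learning algorithms by training with low-discrepancy sequences. SIAM J. Numer. Anal. 59, 2021.

[9] J. Taylor, D. Pardo. Stochastic quadrature rules for solving PDEs using neural networks. arXiv:2504.11976.

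[10] J. Rivera, J. Taylor, Á. Omella, D. Pardo. On quadrature rules for solving partial differential equations using neural networks. arXiv:2111.00217.

[11] P. Grohs, F. Voigtlaender. Proof of the theory-to-practice gap in deep learning via sampling complexity bounds for neural network approximation spaces. arXiv:2104.02746.

[12] M. Feischl, B. Gräßle, F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

[13] R. Alexander. Geometric methods in the study of irregularities of distribution. Combinatorica 10, 1990.

[14] J. Beck, W. Chen. *Irregularities of Distribution*. Cambridge, 1987.

[15] N. Bakhvalov. On the approximate calculation of multiple integrals. Vestnik Moskov. Univ., 1959.

[16] A. De, L. Trevisan, M. Tulsiani. Time space tradeoffs for attacks against one-way functions and PRGs. CRYPTO, 2010.

[17] A. Andreev, A. Clementi, J. Rolim. Optimal bounds for the approximation of Boolean functions and some applications. Theoret. Comput. Sci. 180, 1997.

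[18] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.

[19] Z. Shen, H. Yang, S. Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. J. Math. Pures Appl. 157, 2022.

[20] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

[21] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

[22] V. Maiorov, J. Ratsaby. On the degree of approximation by manifolds of finite pseudo-dimension. Constr. Approx. 15, 1999.

## 7 Supplementary Material

### 7.1 Proof of Lemma 1

Put $r=\lfloor\log_2b\rfloor$. Recursion (1) computes the integers $\lfloor Rx_i\rfloor$ in $O(1+\log_bR)=O(\ell)$ layers. These give the index $p\in[H]$ of the cube. All later neurons depend only on $p$.

Write $p$ in mixed radix as
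$$(u,v,s,t,j)\in[b]\times[b]\times[\ell]\times[\ell]\times[r].$$
Each digit is a sum of thresholds of the current remainder. It takes one layer of width $O(b)$, or $O(\ell)$ layers of constant width.

Let $\Theta(u,v,s)\in[0,1)$ have as its binary digits the $\ell r$ prescribed bits with these first three indices. For each $s'\in[\ell]$, use two layers to add
$$\sum_{v'\in[b]}\sigma\Big(\sum_{u'\in[b]}\Theta(u',v',s')1[u=u']-1[v\ne v']-1[s\ne s']\Big)$$
to a running total. The final total is $\Theta(u,v,s)$.

Apply (1) to this number in base $2^r$ for $\ell$ rounds. In round $t'$, the $r$ bits $\xi_{j'}$ of the current digit are affine functions of the thresholds. Add
$$\sum_{j'\in[r]}\sigma\big(\xi_{j'}-1[j\ne j']-1[t\ne t']\big)$$
to a second total, which ends at the required bit. The construction has width $O(b)$ and depth $O(\ell)$. ∎

### 7.2 Proof of Theorem 3

Both parts adapt methods from discrepancy theory [14].

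**Lower bound.** Fix $Q$ and write $G=G_1(Q)$, with $\nu$ and $q$ as in Section 5.2.

We first remove the zeroth-order term. If $\psi\in\Phi$ has norm at most 1, then (5) gives
$$|\nu(\psi)|=\big|q\big(\tfrac{\psi+1}2\big)-q\big(\tfrac{\psi-1}2\big)\big|\le4G.$$
Let $\phi\in\Phi$ have norm at most 1 and depth at most $L-1$. We have
$$\phi^2=2\int_0^1\big(\sigma(\phi-t)+\sigma(-\phi-t)\big)\,dt,$$
and each integrand lies in $\Phi$ and has norm at most 1. Hence $|\nu(\phi^2)|\le8G$, and (5) yields
$$|\nu(|\nabla\phi|^2)|\le10G.\tag{6}$$

Set $\tau=T_-/\sqrt d$ and $h(u)=\min\{\operatorname{dist}(u,\mathbb Z),1/4\}$. For $0<|\xi|\le\tau$ and $t\in[0,1]$, the function
$$\phi(x)=\frac{h(\xi\cdot x+t)-h(t)}{\sqrt d\,|\xi|}$$
has norm at most 1. It is a network of depth $J+1$, since $|\xi\cdot x+t|\le T_-+1\le b^J$.

Away from its kinks, $d|\nabla\phi|^2=\chi(\xi\cdot x+t)$, where $\chi(u)=1[\operatorname{dist}(u,\mathbb Z)<1/4]$. For almost every $t$, no node lies on a kink. The Fourier coefficients of $\chi$ at odd $j$ have modulus $1/(\pi|j|)$. Regard $\nu$ as a finite signed measure. Then (6) and Parseval's identity in $t$ give
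$$G^2\ge c\sum_{j\ge1\text{ odd}}j^{-2}|\hat\nu(j\xi)|^2.$$
Average over $|\xi|\le\tau$ and substitute $\eta=j\xi$:
$$G^2\ge c\tau^{-d}\sum_{j\ge1\text{ odd}}j^{-d-2}\int_{|\eta|\le j\tau}|\hat\nu(\eta)|^2d\eta\ge c\tau\int_{\mathbb R^d}\frac{|\hat\nu(\eta)|^2}{(\tau+|\eta|)^{d+1}}\,d\eta.\tag{7}$$

Let $K=\lceil(2M)^{1/d}\rceil$, so that $K\ge\tau$. Fix a nonzero smooth function $\zeta\ge0$ supported in $[1/4,3/4]^d$. Let $\Psi$ be the sum of $\zeta(Kx-k)$ over the empty cores. Then $\nu(\Psi)\ge c$ and $\|D^\alpha\Psi\|_2\le CK^{|\alpha|}$ for $|\alpha|\le d+1$. Consequently
$$\int(\tau+|\eta|)^{d+1}|\hat\Psi|^2\le K^{d+1}\int(1+|\eta|/K)^{2d+2}|\hat\Psi|^2\le CK^{d+1}.$$
Fourier inversion, Cauchy–Schwarz and (7) give $c\le\nu(\Psi)^2\le CG^2\tau^{-1}K^{d+1}$. This is the lower bound.

**Upper bound.** Let $K=\lfloor M^{1/d}\rfloor$ and $m=K^d$, and take $X_k,X'_k$ as in Section 5.3. Put $v_k=g_{1,\phi}(X_k)-g_{1,\phi}(X_k')$.

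Outside finitely many hyperplanes, $\nabla\phi$ is determined by the signs of the preactivations. Along a line, each layer splits each existing interval into at most $N+1$ intervals with constant signs. On almost every axis-parallel line, $\nabla\phi$ therefore has at most $T_+$ constant pieces, apart from finitely many points. Since $\nabla f$ is Lipschitz, $g_{1,\phi}$ has essential variation at most $CT_+$ on such a line.

Change $X_k$ into $X_k'$ one coordinate at a time. Almost surely, each change in $g_{1,\phi}$ is bounded by its essential variation along a segment in cell $k$. The remaining coordinates have density $K^{d-1}$. Summing over the cells gives
$$\sum_k\mathbb Ev_k^2\le C\sum_k\mathbb E|v_k|\le CT_+K^{d-1}.$$

Let $Z=\mathbb E\operatorname{Rad}(\{(v_k)_k:\phi\in\Phi\})$ and $D=\sup_\phi\sum_kv_k^2$. By Lemma 3(b), (d),
$$\mathbb ED\le CT_+K^{d-1}+CZ.$$
Each $v_k$ is a Lipschitz function of the values of $f-\phi$ and its gradient at $X_k$ and $X'_k$. By Lemmas 2 and 3(a), the vectors $v$ have a $1/m$-net with at most $(2m)^{C\bar V}$ elements. Lemma 3(c) and Jensen's inequality give
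$$Z\le1+C\sqrt{\bar V\log(2m)\,\mathbb ED}.$$
Solving the last two inequalities, we obtain
$$Z\le C\sqrt{\bar VT_+K^{d-1}\log(2m)}+C\bar V\log(2m).$$
Finally, $\bar V\le CT_+$, and Lemma 3(d) gives $\mathbb E\,G_1(Q_{\rm st})\le Z/m$. ∎

### 7.3 Proof of Corollary 1

Use Proposition 1 with width $\lfloor N/C\rfloor$ and depth $\lfloor L/C\rfloor$, and choose $K,R$ as in Section 5.2. This is permitted for $M\le N^{cL}$, and it changes $V$ by only a constant factor.

Let $\rho\in C^m(\mathbb R)$ equal 0 on $(-\infty,0.3]$ and 1 on $[0.4,\infty)$. Taking an integrated B-spline, we may assume that $\rho$ is a linear combination of functions $\sigma(t-t_j)^{m+1}$. Replace $\psi_S$ by
$$\phi=cK^{-m}\rho(1-s)\prod_i\rho(z_i).\tag{8}$$
This is a sum, over $k\in S$, of translates of one $C^m$ bump supported inside a core. For small $c$, we have $\|\phi\|_{W^{m,\infty}}\le1/2$. Each bump has squared $H^m$ norm at least $c'K^{-d}$. The lower-bound argument for Theorem 1 now applies unchanged. Since $\sigma_2$-networks multiply exactly with four neurons, this proves the first case.

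For tanh networks, it suffices to approximate (8) in $C^m(\bar\Omega)$ while increasing width and depth by constant factors. Put $\lambda(t)=(1+\tanh t)/2$. Replace each ReLU used to compute $z_i$ and $s$ by $t\lambda(\Lambda t)$. As $\Lambda\to\infty$, this function converges to $\sigma$ uniformly, and in $C^m$ away from 0.

We check that (8) then converges in $C^m$ near each point $x$.

- If $x$ is not interior to a core, some $z_i(x)\le1/4$. For large $\Lambda$, the product vanishes near $x$.
- If $x$ is interior to a core, then $s\in\{0,2\}$ nearby, so the factor $\rho(1-s)$ is eventually unchanged near $x$. The same holds for $\rho(z_i)$ when $z_i(x)=1/2$.
- For each remaining factor, no ReLU feeding $z_i$ is at its kink, since a kink would force $z_i(x)\in\{0,1/2\}$. That factor therefore converges in $C^m$ near $x$.

By compactness, the convergence holds in $C^m(\bar\Omega)$.

Fix a large $\Lambda$. Next replace $\sigma(t)^{m+1}$ in $\rho$ by $t^{m+1}\lambda(\Lambda't)$, which converges to it in $C^m$ as $\Lambda'\to\infty$. Only affine maps, tanh and products remain. On compact sets, the identity and the square are $C^m$ limits of first and second difference quotients of tanh. Each product or carried value thus costs a bounded number of neurons. The approximating networks eventually have norm at most 1, and their quadrature errors converge to that of $\phi$. ∎

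### 7.4 Proof of Theorem 4

**(i)** Let $R=\lfloor\min\{H,M\}^{1/d}\rfloor$ and $\varrho=M^{-1/d}/16$. Shift the centers of all $R^d$ grid cubes by one uniform vector $y\in[-\frac1{8R},\frac1{8R}]^d$. Around each shifted center take the closed $\ell^1$ ball of radius $\varrho$. This ball lies in the core of its cube.

A given node belongs to one of the balls with probability at most $(8R\varrho)^d\le R^d/(2M)$. Hence, for some $y$, at least half of the balls contain no node. Fix this $y$. By Lemma 1, item 3 of Section 2.1 and one final ReLU, there is a network $s\ge0$ that equals 0 on the empty balls and 1 on the others. Define
$$\phi(x)=\sigma\Big(\varrho-\frac1R\sum_i\operatorname{dist}\big(R(x_i-y_i)-\tfrac12,\mathbb Z\big)-s(x)\Big).$$
The distances are computed by item 5, since $R+1\le b^J$. The function $\phi$ is a sum of pyramids on the empty balls, so it belongs to $\Phi$ and vanishes near every node. For $f=0$ it has zero empirical loss and is therefore a global minimizer. However,
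$$\|\phi\|_{H^1}^2\ge cR^d\varrho^d\ge c\min\{1,V/M\}.$$

**(ii)** Fix a nonzero $\zeta\in C_c^\infty(\Omega)$ with $\|\zeta\|_{W^{n,\infty}}\le1$. For independent uniform signs $\varepsilon_k$, let
$$f_\varepsilon(x)=K^{-n}\sum_{k\in[K]^d}\varepsilon_k\zeta(Kx-k).$$
Then $\|f_\varepsilon\|_{W^{n,\infty}}\le1$.

Fix $y\in\Omega$. Put $v_k=1$ if $D_1\phi((k+y)/K)\,D_1\zeta(y)>0$, and $v_k=-1$ otherwise. By Lemma 2, these sign vectors have pseudo-dimension at most $C\bar V$. Choose $K=\lceil C'\bar V^{1/d}\rceil$ with $C'$ large. Lemma 3(a) gives $\mathbb E\sup_\phi\sum_k\varepsilon_kv_k\le K^d/2$, and hence
$$\mathbb E\min_\phi\#\{k:v_k\ne\varepsilon_k\}\ge K^d/4.$$
For each mismatch, $|D_1(f_\varepsilon-\phi)|\ge K^{1-n}|D_1\zeta(y)|$ at the point $(k+y)/K$. Integrating over $y$ gives
$$\mathbb E\inf_{\phi\in\Phi}\|f_\varepsilon-\phi\|_{H^1}^2\ge\tfrac14K^{2-2n}\|D_1\zeta\|_2^2.$$
Some choice of signs therefore satisfies (ii).

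For the last assertion, put $a=2(n-1)/d$. If $V\ge M$, part (i) gives a constant lower bound. Otherwise $\bar V\le V\log_2M$. A maximum is at least a weighted geometric mean, so
$$\max\Big\{\frac VM,\ (V\log_2M)^{-a}\Big\}\ge\Big(\frac VM\Big)^{\frac a{1+a}}(V\log_2M)^{-\frac a{1+a}}=(M\log_2M)^{-\frac{2(n-1)}{2(n-1)+d}}.\qquad∎$$
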